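\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\Delta_{\mathrm{ch}}}
\newcommand{\Do}{\Delta_{\mathrm{op}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A Coding Theorem for Federated Learning over Erroneous Communication Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast federated learning (FL) with many devices can converge over erroneous links, when the local computation, the coding and the aggregation are all arbitrary. The local losses have dimension $d$ and condition number $\kappa$. In each round every device sends a $k$-bit packet, which is erased with probability $\epsilon$. We prove that, for many devices and large $d$, the best factor by which the mean squared error can shrink per round is asymptotically
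\[
\max\Big\{\epsilon+(1-\epsilon)2^{-2k/d},\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\Big\}.
\]
This factor is approached in every dimension, even with one-bit packets, once the number of devices exceeds $\kappa$ by a polylogarithmic factor. Order $\kappa$ devices are necessary in general. If $d$ is fixed and the number of devices grows without bound, the optimum tends to the first term alone. For $n$ uses per round of any discrete memoryless channel of capacity $C$, the high-dimensional formula holds with first term $2^{-2nC/d}$. Thus, either errors cost nothing to first order, or FL runs as fast as the transmission of a single known vector.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-power} devices in the Internet of things (IoT) collect data that is too private or too bulky to upload. Federated learning (FL) \cite{mcmahan} lets them train a common model by exchanging messages with a central node (CN) over many rounds. Their uplinks are weak, so the messages are short and are often lost or corrupted. A designer needs to know how much learning speed this must cost, and how reliable the links have to be.

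Shirvanimoghaddam \emph{et al.} \cite{source} studied this question for packet erasure links and gradient descent (GD), with the CN substituting an old update for each missing one. They gave an $O(1/t)$ bound on the time-averaged squared error when the erasure probability is at most $1/(2\kappa)$, where $\kappa$ is the condition number. Stored updates are also used in \cite{mifa,fedstale}. In these works a packet carries an exact real vector. Noisy physical channels are treated in \cite{wei,jha,zhangmou} for stochastic gradient methods, whose rates are sublinear.

Linear rates are known under compression. The DIANA method compresses the difference between a new update and a stored one \cite{diana}. Its accelerated version \cite{adiana} is optimal in order, up to logarithms, among linear-span methods that use unbiased compressors as black boxes \cite{he}. The closest exact result is that of Lin, Kostina and Hassibi \cite{lin}. For one device and an error-free link, they showed that the best factor of quantized GD in high dimension is the larger of a quantization term and the factor of unquantized GD. For unrestricted protocols, the bounds in \cite{tsitsiklis,ghadiri} count the bits needed to describe a solution. Arjevani and Shamir \cite{arjevani} proved that order $\sqrt\kappa$ rounds per digit are needed under a structural assumption on the algorithm, and asked for multi-round bounds without it. None of these results gives the best speed that an erroneous link allows.

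In this paper, we find that speed to first order in large networks, with no restriction on the algorithm or the code. It is the smaller of two speeds, one depending only on the link and the dimension, and one only on $\kappa$. The two costs neither multiply nor add. Our protocols spend almost all channel uses on keeping the old updates at the CN accurate. The remaining uses carry very coarse fresh information, which becomes accurate when averaged over the devices.

Section II gives the model, Section III the limits and the protocols that attain them, and Section IV their consequences. Section V concludes, and the longer proofs are in the appendices.

\section{System Model}
There are $N\ge2$ devices. Device $i$ holds a loss $F_i:\R^d\to\R$ that is $L$-smooth and $\mu$-strongly convex, with $\|\nabla F_i(0)\|\le1$. The last condition only fixes the scale. The CN seeks the minimizer $w^*$ of $F=\frac1N\sum_iF_i$, which satisfies $\|w^*\|\le1/\mu$. No similarity between the losses is assumed. We write $(\cdot)'$ for the transpose, and
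\[
\kappa=\frac L\mu>1,\qquad q=q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\subsection{Erroneous links}
In each round all devices transmit simultaneously over independent uplinks. We consider two kinds.

\subsubsection{Erasure links}
Device $i$ sends a packet of exactly $k\ge1$ bits. It is erased with probability $\epsilon_i<1$, independently across rounds. We put $\epsilon=\max_i\epsilon_i$ and
\begin{equation}
\Dc=(1-\epsilon)\big(1-2^{-2k/d}\big).\label{eq:dc}
\end{equation}

\subsubsection{Links with undetected errors}
Each device uses a discrete memoryless channel (DMC) $W$ exactly $n\ge1$ times. The channel has finite alphabets, input alphabet $\mathcal X$, and capacity $C>0$ bits. Here we put
\begin{equation}
\Dc=1-2^{-2nC/d}.
\end{equation}
When a statement about a DMC mentions $k$ or $\epsilon_i$, we mean $k=\lceil n\log_2|\mathcal X|\rceil$ and $\epsilon_i=0$.

\subsection{Protocols and the optimal convergence factor}
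As in \cite{source}, the downlink is error-free. After each round the CN may broadcast anything it knows. A device may send any function of its loss, the past broadcasts and shared randomness. All parameters of the model are known to everyone. After $T$ rounds the CN outputs $\hat w$. The minimax mean squared error (MSE) is
\[
e_T=\inf_{\text{protocols}}\ \sup_{F_1,\dots,F_N}\E\|\hat w-w^*\|^2 ,
\]
and we define $\Delta^*$ by
\begin{equation}
1-\Delta^*=\limsup_{T\to\infty}e_T^{1/T}.
\end{equation}
Thus $\Delta^*$ is the largest fraction of the MSE that can be removed per round. We compare it with $\Dc$ and with
\begin{equation}
\Do=\Do(\kappa)=1-q^2\in\big[\kappa^{-1/2},4\kappa^{-1/2}\big].
\end{equation}

\section{Performance Analysis of FL in the Presence of Communication Errors}
\subsection{Limits that hold for every protocol}
\begin{theorem}\label{th:conv}
The following hold for both kinds of links.

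(a) $\Delta^*\le\Dc$.

(b) For all $\tilde\kappa>1$ and $\eta>0$ there is $d_0=d_0(\tilde\kappa,\eta)$ with the following property. If $d\ge d_0\ln(Nk)$ and an integer $N_1\le N/2$ satisfies $2N_1(\kappa-1)\ge N(\tilde\kappa-1)$, then
\[
\Delta^*\le(1+\eta)(1-\epsilon_1\cdots\epsilon_{2N_1})\,\Do(\tilde\kappa).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}
For even $N$, the choice $N_1=N/2$ and $\tilde\kappa=\kappa$ gives $\Delta^*\le(1+\eta)\Do$, even for packets of length exponential in $d$.

\subsection{Erasure links and reuse of old local updates}
We start from Peaceman--Rachford splitting, known in FL as FedSplit \cite{fedsplit}. Let $\gamma=1/\sqrt{\mu L}$ and
\[
R_i(x)=2\arg\min_w\big\{\gamma F_i(w)+\tfrac12\|w-x\|^2\big\}-x .
\]
The map $R_i$ is $q$-Lipschitz \cite{giselsson}. The points $z_i^*=w^*-\gamma\nabla F_i(w^*)$ have mean $w^*$ and satisfy $z_i^*=R_i(2w^*-z_i^*)$.

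Fix $0<\eta\le1/12$ and set
\begin{equation}
\begin{gathered}
\Delta=\min\{\Dc,\Do\},\qquad m=\lfloor\Do/\Delta\rfloor,\\
\lambda=1-(1-6\eta)\Delta .
\end{gathered}\label{eq:par}
\end{equation}
Since $\Do/2\le m\Delta\le\Do$, Bernoulli's inequality gives
\begin{gather}
1/(2\sqrt\kappa)\le m\Delta\le1,\label{eq:md}\\
\lambda^m\ge q^2+6\eta\Do\ge6\eta.\label{eq:lm}
\end{gather}
Rounds are grouped into \emph{frames} of $m$ rounds. During frame $s\ge1$, device $i$ holds a vector $z_i^{(s)}$, and the CN forms an estimate $w^{(s)}=\frac1N\sum_iz_i^{(s)}+\xi_s$ of their mean. It broadcasts $w^{(s)}$, and the devices compute
\begin{equation}
\begin{aligned}
z_i^{(s+1)}&=R_i\big(2w^{(s)}-z_i^{(s)}\big),\\
D_{s+1}&=qD_s+2\|w^{(s)}-w^{(s-1)}\|,
\end{aligned}\label{eq:split}
\end{equation}
starting from $z_i^{(0)}=z_i^{(1)}=w^{(0)}=0$ and $D_1=2\gamma/q$. The CN also knows $D_s$, which will set the range of the quantizers.

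Let $A_s=\frac1N\sum_i\|z_i^{(s)}-z_i^*\|^2$. We regard quantities indexed by frames as constant over the rounds of a frame. For a nonnegative process $X$ and a horizon $T$ divisible by $m$, put
\[
\av X=\sum_{t=1}^T\lambda^{-t}\,\E X(t).
\]
We write $O(1)$ for a bound that depends on neither $T$ nor the losses. Unless stated otherwise, $c$ is an absolute constant that may change from line to line.

\begin{lemma}\label{le:split}
We have $\|z_i^{(s)}-z_i^{(s-1)}\|\le D_s$. If each $\xi_s$ is square integrable and has zero mean given the history before frame $s$, then
\[
\av A+\av{\|w-w^*\|^2}+\frac{\av{D^2}}{\kappa}\le O(1)+\frac{c\sqrt\kappa}{\eta^5}\av{\|\xi\|^2}.
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows by induction from $\|R_i(0)\|\le2\gamma$ and the Lipschitz property. Vectors $a_i$ with mean $\bar a$ satisfy $\sum_i\|2\bar a-a_i\|^2=\sum_i\|a_i\|^2$. Hence
\begin{align*}
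\E A_{s+1}&\le q^2\big(\E A_s+4\E\|\xi_s\|^2\big),\\
\E\|w^{(s)}-w^*\|^2&\le\E A_s+\E\|\xi_s\|^2 .
\end{align*}
Summing the first line gives $(\lambda^m-q^2)\av A\le O(1)+4\av{\|\xi\|^2}$. Minkowski's inequality applied to \eqref{eq:split} gives
\[
(1-q\lambda^{-m/2})\av{D^2}^{\frac12}\le O(1)+4\lambda^{-m}\av{\|w-w^*\|^2}^{\frac12}.
\]
By \eqref{eq:lm}, both coefficients on the left are at least $3\eta/\sqrt\kappa$, and $\lambda^{-m}\le1/\eta$. The claim follows.
\end{IEEEproof}

It is therefore enough to obtain $\av{\|\xi\|^2}=O(1)$. The MSE after $s$ frames is then $O(1)\lambda^{sm}$, so $\Delta^*\ge(1-6\eta)\Delta$.

To this end, the CN stores an old update $h_i$ for each device. A fraction $1-\eta$ of the packets refines $h_i$, using messages long enough to be almost free of overhead. The other packets describe the current difference $z_i-h_i$ coarsely, but without bias or delay.

\begin{theorem}\label{th:er}
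Consider erasure links with any $d,k\ge1$ and any $\epsilon<1$. There is an absolute constant $c$ such that, for $0<\eta\le1/2$ and
\[
N_0=\kappa\big(\eta^{-1}\ln(e\kappa)\big)^{c(1+1/(\eta d))},
\]

(a) $\Delta^*\ge(1-\eta)\min\{\Dc,\Do\}$ if $N\ge N_0$;

(b) $\Delta^*\ge(1-\eta)\Dc$ if $N\ge(\kappa/\eta)^{cd}N_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Links with undetected errors}
Over a general DMC we protect the old updates with a block code and send the fresh information uncoded.

\begin{theorem}\label{th:dmc}
For every DMC $W$ with $C>0$ and every $\eta>0$ there is $c=c(W,\eta)$ such that, for all $n$ and $\kappa$, all $d\ge c$ and all $N\ge c\kappa^4$,
\[
\Delta^*\ge(1-\eta)\min\big\{1-2^{-2nC/d},\,\Do\big\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}
The dimension required here depends on neither $\kappa$ nor $N$. When $d\ll\sqrt\kappa$, a link may offer far less than one bit of capacity per iteration of \eqref{eq:split}, and the conclusion still holds. There is also no penalty for large $N$. In contrast, general-purpose interactive coding on a noisy star network must lose a factor of nearly $\log N$ \cite{begh}.

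\section{Results and Discussion}
The three theorems combine into the following characterization.

\begin{corollary}\label{co}
(a) For every $\kappa>1$ and $\eta>0$ there is $c$ such that $N\ge c$ and $d\ge c\ln(Nk)$ imply
\[
1-\eta\le\frac{\Delta^*}{\min\{\Dc,\Do\}}\le1+\eta .
\]
For erasure links $c$ depends only on $\kappa$ and $\eta$. For a DMC it also depends on $W$.

(b) For erasure links and any fixed $d$, $k$, $\epsilon$ and $\kappa$,
\[
\lim_{N\to\infty}(1-\Delta^*)=\epsilon+(1-\epsilon)2^{-2k/d}.
\]
\end{corollary}
\begin{IEEEproof}
Only the upper bound for odd $N$ needs a comment. For small $\eta$ and $N\ge1/\eta$, apply Theorem \ref{th:conv}(b) with $N_1=\lfloor N/2\rfloor$ and $\tilde\kappa=1+(1-\eta)(\kappa-1)$. Since $\sqrt\kappa\,\Do(\kappa)$ is increasing, $\Do(\tilde\kappa)\le\Do(\kappa)/\sqrt{1-\eta}$. Now rescale $\eta$.
\end{IEEEproof}

Part (a) exhibits a threshold. If $\Dc\ge\Do$, better links bring no first-order gain. For example, $\kappa=10^4$ gives $\Do\approx0.0392$. With one bit per parameter ($k=d$), the links may then erase $94\%$ of the packets. With $\epsilon=0.1$, about $0.033$ bits per parameter per round are enough. If $\Dc\le\Do$, the condition number has no first-order effect. Learning $w^*$ is then as fast as sending one known vector over the worst link.

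The formula also gives a rule for choosing the code rate of short packets. Suppose that the blocklength and the signal-to-noise ratio are fixed, so that the erasure probability is a function $\epsilon(k)$ \cite{ppv}. One should maximize $(1-\epsilon(k))(1-2^{-2k/d})$. For $k\ll d$ this means maximizing the goodput $k(1-\epsilon(k))$. For $k\gg d$ it means minimizing $\epsilon(k)$.

The number of devices in Theorem \ref{th:er}(a) is optimal in $\kappa$ up to logarithms. Take $k=d$ large and $1-\epsilon_i=p\le\kappa^{-1/2}$ for all $i$, so that $\min\{\Dc,\Do\}=3p/4$. Theorem \ref{th:conv}(b), with $N_1=1$ and $\tilde\kappa=1+2(\kappa-1)/N\ge2\kappa/N$, gives
\[
\Delta^*\le6p\sqrt{N/\kappa}=8\sqrt{N/\kappa}\,\min\{\Dc,\Do\}.
\]

These results are asymptotic, and their constants are large. The protocols use random codebooks and exact local proximal steps, and we make no claim about their computational cost. Unlike \cite{source}, we require each local loss to be strongly convex, as it is under $\ell_2$ regularization. We have not determined $\Delta^*$ for small networks, nor the exact exponential size of $N$ at which part (a) of Corollary \ref{co} gives way to part (b).

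\section{Conclusions}
We characterized the optimal convergence factor of FL over erroneous links in large networks, among all protocols. In high dimension it is the larger of a link term and an optimization term. For erasure links the link term is $\epsilon+(1-\epsilon)2^{-2k/d}$, and for a general DMC it is set by the Shannon capacity. Reuse of old updates, combined with a small amount of unbiased fresh information, attains this limit. Small networks and noisy downlinks remain to be understood.

\appendices
\section{Proof of Theorem \ref{th:conv}}
Throughout the appendices, a channel output is represented as a function of the input and an independent noise variable.

\subsection{The link bound}
Let device 1 have the worst link. Take $F_1=\frac\mu2\|w-\theta\|^2$, with $\theta$ uniform in the ball of radius $1/\mu$, and $F_i=\frac\mu2\|w\|^2$ for $i>1$. Then $w^*=\theta/N$.

For erasure links we use the volume argument of data-rate theorems in control \cite{tatikonda,minero}. Fix the shared randomness and the erasures. If $S$ packets of device 1 arrive, then $\hat w$ takes at most $2^{kS}$ values. Hence, with probability at least $1/2$, the error is at least $2^{-(kS+1)/d}/(N\mu)$. Since $\E2^{-2kS/d}=(1-\Dc)^T$, part (a) follows.

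For a DMC, fix the shared randomness and the noise of the other links. Then $I(\theta;\hat w)\le nTC$, even with feedback. The Gaussian law maximizes entropy for a given second moment, so the MSE is at least a positive constant times $2^{-2nTC/d}$.

\subsection{A pointer-chasing lemma}
For part (b), we hide the chain function of \cite{nesterov,arjevani} in a pointer-chasing problem \cite{nisan} and repeat it at smaller and smaller scales. Recursive instances were used for round lower bounds on linear programs in \cite{assadi}.

Consider a complete $M$-ary tree of depth greater than $T$. Every internal node $u$ points to an independent, uniformly random child $f(u)$. Party $\mathsf A$ owns the pointers at even depths, and party $\mathsf B$ those at odd depths. Let $u_0$ be the root and $u_{t+1}=f(u_t)$. In each round the parties simultaneously publish at most $b$ bits each, following a deterministic protocol. Let $\mathcal H_t$ consist of $u_t$ and the messages of the first $t$ rounds.

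\begin{lemma}\label{le:pc}
Let $0<\zeta\le1/4$ and $M\zeta^4\ge2(1+b+\ln M)$. For $t\le T$, with probability at least $(1-3\zeta)^t$, no value of $u_{t+1}$ has probability above $1/2$ given $\mathcal H_t$.
\end{lemma}
\begin{IEEEproof}
Each value of $\mathcal H_t$ corresponds to a product set of inputs, so the two inputs are independent given $\mathcal H_t$. A party's \emph{deficiency} is the relative entropy, in nats, of the conditional law of its pointers in the subtree rooted at $u_t$, with respect to the uniform law. Put $D_0=(1+b+\ln M)/\zeta$. Call $\mathcal H_t$ \emph{good} if the owner of $u_t$ has deficiency at most $\zeta^2$ and the other party has deficiency at most $D_0$. Then $\mathcal H_0$ is good.

Condition on a good $\mathcal H_t$. By Pinsker's inequality, $u_{t+1}$ is within total variation distance $\zeta$ of uniform. In particular, each value has probability at most $1/M+\zeta\le1/2$.

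Conditioning on a variable raises the expected relative entropy by at most the entropy of that variable, and passing to a subtree cannot raise it. The owner reveals its message and $u_{t+1}$. Its new deficiency therefore has mean at most $\zeta^2+b+\ln M$, and exceeds $D_0$ with probability at most $\zeta$.

After its own message, the other party has expected deficiency at most $D_0+b\le2D_0$ in the subtree at $u_t$. By superadditivity, this also bounds the expected sum of its deficiencies in the $M$ child subtrees. The child $u_{t+1}$ is independent of this party's input and nearly uniform. So its new deficiency exceeds $\zeta^2$ with probability at most $2D_0/(M\zeta^2)+\zeta\le2\zeta$.

The parties now exchange roles, so $\mathcal H_{t+1}$ is good with probability at least $1-3\zeta$.
\end{IEEEproof}

\subsection{Losses that encode $K$ levels of the tree}
Fix $0<\rho<q(\tilde\kappa)$. The function $(1-x)^2/(4x)$ decreases on $(0,1)$ and equals $1/(\tilde\kappa-1)$ at $x=q(\tilde\kappa)$. We can thus choose $\delta>0$ with
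\[
\sigma:=\frac{1+2\delta}{\tilde\kappa-1}+\delta<\frac{(1-\rho)^2}{4\rho}.
\]
Put $\beta=2\sigma\rho/(1-\rho)$ and $\tau=1-\rho-2\beta$. Then $\tau>0$.

Let $K$ be even. Take orthogonal blocks $0,\dots,K$ in $\R^d$, each of dimension at least $16K\tau^{-2}\ln M$. To each node $u$ of depth $j\le K$ assign a unit vector $v_u$ in block $j$, so that $|v_u'v_{\tilde u}|\le\tau/2$ for $u\ne\tilde u$. Normalized random sign vectors do this with positive probability, by Hoeffding's inequality. For $0\le j<K$, define the convex set
\[
\mathcal K_j=\{x: x'(v_u-v_{f(u)})\le\tau\rho^j\text{ for all $u$ of depth }j\}.
\]
With $x_K$ the component of $x$ in block $K$, the \emph{base functions} are
\begin{align*}
G_{\mathsf A}(x)&=\tfrac12\sum_{j\text{ even}}\mathrm{dist}^2(x,\mathcal K_j)+\tfrac\beta2\|x_K\|^2-(2\sigma+\beta)x'v_{u_0},\\
G_{\mathsf B}(x)&=\tfrac12\sum_{j\text{ odd}}\mathrm{dist}^2(x,\mathcal K_j).
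\end{align*}
Each depends only on its owner's pointers. Each is convex and $1$-smooth, because its nonlinear terms act on disjoint blocks.

For a node $u$ of depth $K$, let $x_u=\sum_{j=0}^K\rho^jv_{u|j}$, where $u|j$ is the ancestor of $u$ at depth $j$. These points are at least $\rho^K$ apart, and their norms lie in $[1,1/(1-\rho)]$. We claim that $x=x_{u_K}$ satisfies
\begin{equation}
2\sigma x+\nabla G_{\mathsf A}(x)+\nabla G_{\mathsf B}(x)=0.\label{eq:stat}
\end{equation}
The projection of $x$ on the half-space of node $u_j$ is $x-\beta\rho^j(v_{u_j}-v_{u_{j+1}})$. At this point, the left side of every other constraint of $\mathcal K_j$ is at most $\frac\tau2\rho^j(1+\rho)\le\tau\rho^j$. So it is also the projection on $\mathcal K_j$, and the $j$th distance term has gradient $\beta\rho^j(v_{u_j}-v_{u_{j+1}})$. For $1\le j\le K$, the coefficient of $v_{u_j}$ in \eqref{eq:stat} is then $2\sigma\rho^j+\beta\rho^j-\beta\rho^{j-1}=0$. For $j=0$ the linear term cancels the rest. This proves \eqref{eq:stat}.

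\subsection{Repeating the construction at smaller scales}
Let $r_0=\max\{2\sigma+\beta,\,2/(1-\rho)\}$. Choose a smooth $\chi:\R^d\to[0,1]$ that equals $1$ for $\|y\|\le2r_0$, vanishes for $\|y\|\ge r_1$, and satisfies
\[
\|\nabla\chi(y)\|\le\frac{\delta}{8\|y\|},\qquad\|\nabla^2\chi(y)\|\le\frac{\delta}{8\|y\|^2}.
\]
A slowly varying function of $\ln\|y\|$ does this, with $r_1$ depending only on $r_0$ and $\delta$. Put $r=\rho^K/(3r_1)$.

For a tree of depth $JK$ we define functions $H_{\mathsf A},H_{\mathsf B}$ by induction on $J$. For $J=1$ they are the base functions. For $J>1$, start from a party's base function $G$. For every node $u$ of depth $K$, write
\[
G(x_u+ry)=G(x_u)+r\,y'\nabla G(x_u)+r^2g_u(y),
\]
and replace $g_u$ by $g_u+\chi\,(H^u-g_u)$. Here $H^u$ is the same party's function for the subtree at $u$. The changes take place in disjoint balls of radius $\rho^K/3$, which exclude the origin and lie in $\{\|x\|\le r_0\}$. The result still depends only on that party's pointers.

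The new function has a locally Lipschitz gradient, and we claim that its Hessian lies between $-\delta I$ and $(1+\delta)I$ almost everywhere. For $\|y\|<2r_0$ this is the induction hypothesis. For $\|y\|>r_0$, the function $H^u$ equals a base function, which vanishes at $0$ and has gradient norm at most $r_0$ there. Hence $|H^u-g_u|\le2\|y\|^2$ and $\|\nabla(H^u-g_u)\|\le3\|y\|$. The Hessian therefore differs from $\chi\nabla^2H^u+(1-\chi)\nabla^2g_u$ by at most $(6+2)\delta/8=\delta$, as claimed.

As $\sigma>\delta$, the function $\Phi=\sigma\|x\|^2+H_{\mathsf A}+H_{\mathsf B}$ is strongly convex. By \eqref{eq:stat}, for $\|y\|<2r_0$,
\[
\Phi(x_{u_K}+ry)=\text{constant}+r^2\Phi^{u_K}(y),
\]
where $\Phi^{u_K}$ is the corresponding function of the subtree. By induction, the minimizer of $\Phi$ is $x_{u_K}+ry^*$, where $y^*$ minimizes $\Phi^{u_K}$, and its norm is at most $r_0$. Consequently, if two inputs have the same $u_t$ but different $u_{t+1}$, the distance between their minimizers is at least
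\begin{equation}
r^{\lfloor t/K\rfloor}(\rho^K-2rr_0)\ge r^{t/K+1}.\label{eq:sep}
\end{equation}

\subsection{Completing the proof of part (b)}
Take $JK>T$ and
\[
a=\frac{N\mu(\tilde\kappa-1)}{2N_1(1+2\delta)}\le\frac{L-\mu}{1+2\delta}.
\]
Devices $1,\dots,N_1$ get the loss $\frac{\mu+a\delta}2\|x\|^2+aH_{\mathsf A}$. The next $N_1$ get the same with $H_{\mathsf B}$, and the rest get $\frac\mu2\|x\|^2$. All losses are $\mu$-strongly convex and $L$-smooth, and their mean is $(aN_1/N)\Phi$. The rescaling $F_i\mapsto\vartheta^2F_i(\cdot/\vartheta)$, with $\vartheta=1/(Lr_0)$, ensures $\|\nabla F_i(0)\|\le1$ and changes the MSE by a constant factor.

Fix the shared randomness and all channel noise. Let $t$ be the number of rounds in which at least one of the first $2N_1$ devices is not erased. The two parties can simulate the protocol with $t$ rounds and $b=Nk$. Lemma \ref{le:pc} holds with $M$ proportional to $Nk$, so the blocks fit in dimension $d_0\ln(Nk)$, where $d_0$ depends only on $K$, $\tau$ and $\zeta$.

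The output is determined by $\mathcal H_t$. By Lemma \ref{le:pc} and \eqref{eq:sep}, the MSE averaged over the pointers is at least
\[
\tfrac18\vartheta^2r^2\phi^t,\qquad\phi=(1-3\zeta)\,\rho^2(3r_1)^{-2/K}.
\]
Choosing $\rho$, then $K$ and $\zeta$, we can make $1-\phi\le(1+\eta)\Do(\tilde\kappa)$. Finally, $t$ is binomial, and
\[
\E\phi^t=\big(1-(1-\epsilon_1\cdots\epsilon_{2N_1})(1-\phi)\big)^T .
\]
This proves part (b).\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:er}}
We assume that $\eta$ is below a small absolute constant and prove the bounds with $1-6\eta$ in place of $1-\eta$. Rescaling $\eta$ then only changes $c$. By discarding packets at random, the CN makes every delivery probability equal to $p=1-\epsilon$. It acknowledges the packets that it keeps. Put
\[
\Lambda=\eta^{-1}\ln(e\kappa),\quad\delta=e^{-\Lambda^2},\quad k_0=c_0\eta^{-1}\ln\Lambda,
\]
where $c_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le\Lambda^{c(1+1/(\eta d))}Y$. Such a factor is at most $e^{2c\Lambda\ln\Lambda}$, and $\kappa\le e^\Lambda$. So $\delta\kappa$ times any such factor below is less than $1/2$.

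\subsection{Quantizers}
We use a shape--gain quantizer with a random spherical codebook \cite{sakrison}. Lifting the vector to one more dimension makes it efficient for every $d$.

\begin{lemma}\label{le:q}
Suppose that a device holds $v\in\R^d$, and that it and the CN know a bound $B\ge\|v\|$. Let $V=\|v\|^2+\delta^2B^2$.

(i) For every integer $j\ge k_0$, a $j$-bit message gives the CN a number $r$ and a vector $Q$ with
\begin{gather*}
\|v\|\le r\le2\sqrt V,\qquad\|Q\|\le(1+\omega)r,\\
\E Q=v,\qquad\E\|Q-v\|^2\le\omega V,
\end{gather*}
where $\omega=(2^{2(1-3\eta)j/d}-1)^{-1}$.

(ii) For every $k\ge1$, a $k$-bit message gives the CN a vector $\tilde Q$ with $\E\tilde Q=v$ and $\E\|\tilde Q\|^2\lesssim V/(1-2^{-2k/d})$.
\end{lemma}
\begin{IEEEproof}
Assume $B>0$. Let $r$ be the smallest of the levels $B(1+\eta)^{-l}$, $0\le l\le\lceil2\Lambda^2/\eta\rceil$, that is at least $\|v\|$. It takes $b_0=\lceil\log_2(4\Lambda^3)\rceil$ bits, and $r^2\le(1+\eta)^2V$. Append one coordinate to $v/r$ to obtain a unit vector $\hat v\in\R^{d+1}$.

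The shared randomness supplies $2^{b-1}$ independent uniform unit vectors in $\R^{d+1}$. Among these and their negatives, the device names the vector $U$ closest to $\hat v$, using $b$ bits. By symmetry, $\E U=a\hat v$, where $a=\E U'\hat v\in(0,1]$ depends only on $b$ and $d$. Let $Q$ consist of the first $d$ coordinates of $rU/a$. Then
\begin{equation}
\E Q=v,\quad\|Q\|\le\frac ra,\quad\E\|Q-v\|^2\le r^2(a^{-2}-1).\label{eq:q}
\end{equation}

Let $Z$ be a coordinate of a uniform unit vector in $\R^{d+1}$. The variable $Y=-\frac d2\ln(1-Z^2)$ has density proportional to $e^{-y}(1-e^{-2y/d})^{-1/2}$. Its ratio to $e^{-y}y^{-1/2}$ is increasing, so $Y$ stochastically dominates half the square of a standard Gaussian. Thus $\Pr\{Y\ge y\}\ge e^{-y}/(3\sqrt y)$ for $y\ge1$.

For $b\ge36$ and $y=b\ln2-3\ln b$, it follows that $(U'\hat v)^2\ge1-e^{-2y/d}$ except with probability at most $e^{-b^2}$. Since $U'\hat v\ge0$ always,
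\begin{align*}
1-a^2&\le e^{-2y/d}+4ye^{-b^2}/d\\
&\le e^{-2(y-1)/d}\le2^{-2(b-4\log_2b)/d}.
\end{align*}
For (i), take $b=j-b_0$. Then $b\ge36$ and $b-4\log_2b\ge(1-\eta)j$, so $a^{-2}-1\le(2^{2(1-\eta)j/d}-1)^{-1}$. Convexity of $x\mapsto2^x-1$ gives $(1+\eta)^2(a^{-2}-1)\le\omega$. Now (i) follows from \eqref{eq:q}.

For $k\ge k_0$, part (ii) follows from (i). For $k<k_0$, take $b=1$. By H\"older's inequality,
\begin{equation}
a^2=(\E|Z|)^2\ge(\E Z^2)^3/\E Z^4\ge1/(6d).\label{eq:a}
\end{equation}
The shared randomness proposes a uniform string of $b_0+1$ bits, and the device sends one bit saying whether this string is its message. The CN sets $\tilde Q=2^{b_0+1}Q$ if so, and $\tilde Q=0$ otherwise. Then $\E\tilde Q=v$ and $\E\|\tilde Q\|^2\lesssim dV$. This suffices, because $1-2^{-2k/d}\le2k_0/d$.
\end{IEEEproof}

\subsection{Maintaining the old updates}
This step serves both parts of the theorem. Let $\Delta\le\Dc$, let $m$ satisfy \eqref{eq:md}, and let $\lambda=1-(1-6\eta)\Delta$. Frame $s$ starts in round $t_s=(s-1)m+1$. Device $i$ holds any target $z_i^{(s)}$ determined before that round. We assume that $z_i^{(0)}=0$ and $\|z_i^{(s)}-z_i^{(s-1)}\|\le D_s$, where $D_s$ is known to everyone before round $t_s$. The points $z_i^*$ in the definition of $A$ may be any fixed vectors of norm $O(1)$. In both applications all variables are bounded for finite $T$, so all sums below are finite.

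The device and the CN both keep a vector $h_i$, initially $0$, and a range $B_i$. Values at round $t$ are those at the start of the round. In each round, the shared randomness independently labels each device \emph{fresh} with probability $\eta$. A device that is not fresh sends a \emph{memory packet}. So a memory packet is delivered with probability $\bar p=(1-\eta)p$ in each round.

A message consists of $\ell=\lceil k_0/k\rceil$ memory packets. It describes $z_i-h_i$ by Lemma \ref{le:q}(i), with $j=\ell k$ and range $B_i$. Until its first packet is delivered, the message is formed anew in each round, with a new codebook. It is then frozen, and each remaining packet is repeated until delivered. When the message is complete, both sides set
\[
h_i\leftarrow h_i+\alpha Q,\qquad\alpha=1/(1+\omega).
\]
Suppose that the last completed message was frozen in round $\sigma$ and carried the number $r$, with $\sigma=r=0$ if there is none. The range is
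\begin{equation}
B_i(t)=2r+\sum_{s:\,\sigma<t_s\le t}D_s .\label{eq:B}
\end{equation}
Since $\alpha\|Q\|\le r$, the triangle inequality gives $\|z_i-h_i\|\le B_i$ at all times. Hence the quantizers never overflow. Let $V_i=\|z_i-h_i\|^2+\delta^2B_i^2$ and $\bar V=\frac1N\sum_iV_i$.

\begin{lemma}\label{le:tr}
$\av{\bar V}\lesssim O(1)+\av A+\av{D^2}/\kappa$.
\end{lemma}
\begin{IEEEproof}
Fix a device and drop its index.

\emph{Waiting times.} Put $y=2^{-2(1-3\eta)k/d}$. Then $1-\alpha=y^\ell$ and $\bar p(1-y)\ge(1-4\eta)\Delta$. Put $\lambda_1=\lambda-\eta\Delta$ and $\nu=\E\lambda_1^{-S_1}$, where $S_1$ is the waiting time for one delivered memory packet. We have
\[
\frac1\nu=1-\frac{1-\lambda_1}{\bar p}\ge(1-\eta)y+\eta\ge\max\{y^{1-\eta},\eta\}.
\]
It follows that
\begin{equation}
(1-\alpha)\nu^\ell\le(1-\alpha)^\eta\le1-\eta\alpha.\label{eq:contr}
\end{equation}
Moreover, $\nu^\ell\le1/\eta$ if $\ell=1$, and $\nu^\ell\le2^{4k_0/d}$ otherwise. Let $S$ be the waiting time for $2\ell$ deliveries. Splitting the sum at successive deliveries gives
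\begin{equation}
\sum_{u\ge1}\lambda_1^{-u}\Pr\{S\ge u\}=\sum_{l=1}^{2\ell}\frac{\nu^l}{\bar p}\lesssim\frac1{\bar p}.\label{eq:S}
\end{equation}
Let $\sigma_j$ be the round in which message $j$ is frozen, with $\sigma_0=0$, and put $\pi_j=\lambda^{-\sigma_j}\mathbf 1\{\sigma_j\le T\}$. Given the past, a message is frozen in a given round with probability at most $\bar p$. So, if $X(t)\ge0$ is determined before round $t$,
\begin{equation}
\sum_{j\ge1}\E[\pi_jX(\sigma_j)]\le\bar p\av X.\label{eq:samp}
\end{equation}

\emph{The memory.} Let $h^j$ be the memory produced by message $j$, with $h^0=0$. It is determined by the end of round $\sigma_j$. The codebook of that round is independent of the delivery, and $\E\|Q\|^2\le V/\alpha$. Expanding the square, the mean of $\|h^j-z^*\|^2$ over this codebook is at most
\[
(1-\alpha)\|h^{j-1}-z^*\|^2+\alpha X(\sigma_j),
\]
where $X=\|z-z^*\|^2+\delta^2B^2$. The gap $\sigma_j-\sigma_{j-1}$ is the waiting time for at most $\ell$ deliveries, and is independent of the history through round $\sigma_{j-1}$. Hence, by \eqref{eq:contr}, the numbers $\phi_j=\E[\pi_j\|h^j-z^*\|^2]$ satisfy
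\[
\phi_j\le(1-\eta\alpha)\phi_{j-1}+\alpha\E[\pi_jX(\sigma_j)].
\]
By \eqref{eq:samp}, $\sum_j\phi_j\le O(1)+\bar p\av X/\eta$. The value $h^j$ is in use only after round $\sigma_j$, and for at most $2\ell$ further deliveries. So \eqref{eq:S} gives
\begin{equation}
\av{\|h-z^*\|^2}\lesssim\frac1{\bar p}\sum_j\phi_j\lesssim O(1)+\av X.\label{eq:h}
\end{equation}

\emph{The range.} Message $j$ carries a number with $r^2\le4V(\sigma_j)$, and it is in use for the same rounds as $h^j$. By \eqref{eq:S} and \eqref{eq:samp}, the first term of \eqref{eq:B} satisfies $\av{r^2}\lesssim\av V$.

Let $\Sigma(t)$ be the second term of \eqref{eq:B}, and let $I_{s,t}$ indicate that $D_s$ occurs in it. This requires fewer than $2\ell$ deliveries in rounds $t_s,\dots,t-1$. Given the history before round $t_s$, that event has probability $\Pr\{S>t-t_s\}$. With $\psi=\lambda_1/\lambda\le1-\eta\Delta$, the Cauchy--Schwarz inequality gives
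\[
\Sigma(t)^2\le\frac1{1-\psi^m}\sum_{s:\,t_s\le t}\psi^{-(t-t_s)}D_s^2I_{s,t}.
\]
Multiply by $\lambda^{-t}$, take expectations and sum over $t$. By \eqref{eq:S} and \eqref{eq:md},
\[
\av{\Sigma^2}\lesssim\frac{\av{D^2}}{(1-\psi^m)\,m\bar p}\lesssim\kappa\av{D^2}.
\]
Thus $\av{B^2}\lesssim\av V+\kappa\av{D^2}$. Together with \eqref{eq:h}, this gives
\[
\av V\lesssim O(1)+\av{\|z-z^*\|^2}+\delta^2\av V+\delta^2\kappa\av{D^2}.
\]
By the choice of $\delta$, the term $\delta^2\av V$ can be absorbed on the left, and $\delta^2\kappa\le1/\kappa$. Averaging over the devices completes the proof.
\end{IEEEproof}

\subsection{Proof of part (a)}
Use the parameters \eqref{eq:par} and the iteration \eqref{eq:split}. A fresh device describes $z_i-h_i$ by Lemma \ref{le:q}(ii). Let $I_i(t)$ indicate that device $i$ is fresh in round $t$ and that its packet is delivered. The CN sets
\[
w^{(s)}=\frac1{mN}\sum_{t\in\text{frame }s}\ \sum_{i=1}^N\Big(h_i(t)+\frac{I_i(t)}{\eta p}\tilde Q_i(t)\Big).
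\]
Given the past, the $N$ terms of round $t$ are independent. Term $i$ has mean $z_i^{(s)}$ and variance $\lesssim V_i(t)/\Dc$. So $\xi_s$ is an average of martingale differences, and
\[
\E\|\xi_s\|^2\lesssim\frac1{m^2N\Delta}\sum_{t\in\text{frame }s}\E\bar V(t).
\]
By \eqref{eq:md} and \eqref{eq:lm}, followed by Lemmas \ref{le:tr} and \ref{le:split},
\[
\av{\|\xi\|^2}\lesssim\frac{\sqrt\kappa}N\av{\bar V}\lesssim O(1)+\frac\kappa N\av{\|\xi\|^2}.
\]
For $N\ge N_0$ the last term can be absorbed. Hence $\av{\|\xi\|^2}=O(1)$, which proves (a).

\subsection{Proof of part (b)}
By (a) we may assume $\Dc>\Do$. Take $\Delta=\Dc$ and $m=1$, so that \eqref{eq:md} holds and $\lambda\ge6\eta$. We replace the splitting iteration by a parallel search.

Before round $t$, the CN broadcasts a model $w_t$ and a number $g_t$. They satisfy $\|\nabla F(w_t)\|\le g_t+\varepsilon_t$, where $\varepsilon_t$ is an estimation error. Initially $w_1=0$, $g_1=1$ and $\varepsilon_1=0$. The targets are $z_i^{(t)}=\nabla F_i(w_t)$, with $z_i^*=\nabla F_i(w^*)$, $D_1=1$ and $D_{t+1}=\kappa g_t$.

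Let $\mathcal N$ be an $(\eta/\kappa)$-net in the unit ball, with $|\mathcal N|\le(3\kappa/\eta)^d$. The test points of round $t$ are $w_t+(g_t/\mu)\mathcal N$. Device $i$ is assigned an independent uniform test point $x_i$. If fresh, it describes $\nabla F_i(x_i)-h_i$ by Lemma \ref{le:q}(ii), with range $B_i+\kappa g_t$. For each test point $x$, the CN forms the unbiased estimate
\[
\hat g(x)=\frac1N\sum_{i=1}^N\Big(h_i+\frac{|\mathcal N|\,I_i\mathbf 1\{x_i=x\}}{\eta p}\tilde Q_i\Big)
\]
of $\nabla F(x)$. It lets $w_{t+1}$ minimize $\|\hat g\|$ and sets $g_{t+1}=\|\hat g(w_{t+1})\|$. Put $\varepsilon_{t+1}=\max_x\|\hat g(x)-\nabla F(x)\|$. Test points are counted with multiplicity if $g_t=0$. Bounding the squared maximum by a sum,
\begin{equation}
\E\varepsilon_{t+1}^2\lesssim\frac{|\mathcal N|^2\sqrt\kappa}{N}\,\E\big[\bar V(t)+\kappa^2g_t^2\big].\label{eq:eps}
\end{equation}
Some test point lies within $\eta g_t/L+\varepsilon_t/\mu$ of $w^*$, so
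\[
g_{t+1}\le\eta g_t+\kappa\varepsilon_t+\varepsilon_{t+1}.
\]
Since $\eta/\sqrt\lambda\le1/2$, we get $\av{g^2}\lesssim O(1)+\kappa^2\av{\varepsilon^2}$. Also $A_t\le\kappa^2(g_t+\varepsilon_t)^2$. Lemma \ref{le:tr} and \eqref{eq:eps} now give
\[
\av{\varepsilon^2}\lesssim O(1)+\frac{|\mathcal N|^2\kappa^5}N\av{\varepsilon^2}.
\]
Under the assumption on $N$, both $\av{\varepsilon^2}$ and $\av{g^2}$ are $O(1)$. As $\|w_t-w^*\|\le(g_t+\varepsilon_t)/\mu$, part (b) follows.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:dmc}}
Here constants may depend on $W$ and $\eta$, and $d$ and $N$ exceed a sufficiently large such constant. We use \eqref{eq:par} and \eqref{eq:split}, with $\eta\le1/12$.

A \emph{period} consists of $J$ frames, where $J$ is the least integer with $\Gamma:=\lambda^{-Jm}\ge N^{1/10}$. By \eqref{eq:md} and \eqref{eq:lm},
\[
\Gamma\le N^{1/10}/\eta,\qquad J\le\sqrt\kappa\ln N,\qquad\Gamma^\eta\ge3 .
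\]
Each channel use is independently labeled fresh with probability $\eta$. If the fresh uses are treated as erasures, the link becomes a DMC of capacity $(1-\eta)C$, used $n_0=nmJ$ times per period.

Since $\lambda\ge(1-\Dc)^{1-6\eta}$, we have
\[
2^{(1-2\eta)Cn_0}\ge\Gamma^{(1+4\eta)d/2}\ge(6\sqrt\Gamma)^d+1.
\]
In particular, $n_0\ge d\log_2N/(20C)$. The unit ball has a net of mesh $\varrho=1/(2\sqrt\Gamma)$ with at most $(6\sqrt\Gamma)^d$ points. At a fixed rate below capacity, the maximal error probability of good block codes decays exponentially in the blocklength \cite{gallager}. So, in one period, a device can send either a point of this net or a special message \textsc{back}, with error probability at most $N^{-c_1d}$ for some $c_1>0$.

\subsection{An ideal run}
First suppose that all block messages are decoded correctly, while the fresh symbols remain noisy. All devices use a common range $B_s\ge\|z_i^{(s)}-h_i\|$.

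In the first frame $\bar s$ of a period, device $i$ selects the net point nearest to $(z_i^{(\bar s)}-h_i)/B_{\bar s}$, and sends it during the period. At the end of the period, $B_{\bar s}$ times this point is added to $h_i$. Throughout the next period, a valid range is
\[
B_s=\varrho B_{\bar s}+\sum_{\bar s<u\le s}D_u .
\]
In the first period, $h_i=0$ and $B_s=\sum_{u\le s}D_u$. Unrolling the recursion, the coefficient of $D_{s-l}$ in $B_s$ is at most $\varrho^{\max\{0,\lfloor l/J\rfloor-1\}}$. Multiplied by $\lambda^{-ml/2}$, these bounds sum to at most $J(\sqrt\Gamma+2\Gamma)$. Minkowski's inequality then gives
\begin{equation}
\av{B^2}\le9J^2\Gamma^2\av{D^2}.\label{eq:BD}
\end{equation}

The fresh symbols are uncoded, an idea familiar from sensor networks \cite{gastpar}. Since $C>0$, there are two inputs $x_\pm$ with different output laws. Hence there is a function $\varphi$ of the output $Y$ with $\E[\varphi(Y)\mid x_\pm]=\pm1$. Lift $(z_i-h_i)/B_s$ to a unit vector $\hat v\in\R^{d+1}$, as in Lemma \ref{le:q}. In a fresh use, the device takes a new shared uniform unit vector $U$ and sends $x_+$ or $x_-$ according to the sign of $U'\hat v$.

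For that use, the CN adds to $h_i$ the first $d$ coordinates of $B_s\varphi(Y)U/(\eta a)$, with $a$ as in \eqref{eq:a}. For any other use it takes $h_i$ itself. This is an unbiased estimate of $z_i^{(s)}$ with variance at most $cdB_s^2$. Let $w^{(s)}$ be the average of the $Nnm$ estimates of the frame, which are independent given the past.

Since $\Delta\le2nC/d$, \eqref{eq:md} gives $d/(nm)\le4C\sqrt\kappa$. By \eqref{eq:BD} and Lemma \ref{le:split},
\[
\av{\|\xi\|^2}\le\frac{c\sqrt\kappa}N\av{B^2}\le O(1)+\frac{c\kappa^3\ln^2N}{N^{4/5}}\av{\|\xi\|^2}.
\]
As $\kappa^3\le N^{3/4}$ and $N$ is large, the last coefficient is below $1/2$. So the MSE of an ideal run after $P$ periods is $O(1)\Gamma^{-P}$.

\subsection{Removing decoding errors}
We use rewinding, as in interactive coding \cite{schulman}. The CN keeps a stack of period records and broadcasts everything it decodes. Each period starts from the state defined by the stack. A record is \emph{wrong} if one of its decoded messages differs from the message sent.

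A device sends \textsc{back} if one of its own messages on the stack was decoded wrongly. Otherwise it follows the ideal protocol, replacing $z_i-h_i$ by $0$ if that vector is out of range. If the CN decodes any \textsc{back}, it discards the current period and removes the top record, if there is one. Otherwise it adds the record of the current period.

Let $l$ be the height of the stack, and $l_0$ the length of its longest initial segment with no wrong record. A period without decoding errors increases $2l_0-l$ by one. Any other period, which we call \emph{bad}, decreases it by at most one. Thus, if at most $\eta P$ out of $P$ periods are bad, then at the end
\[
l_0\ge P_0:=\lfloor(1-2\eta)P\rfloor .
\]
The CN outputs the last model in record $P_0$, projected on the ball of radius $1/\mu$. If that record does not exist, it outputs $0$.

Given the past, a period is bad with probability at most $N^{1-c_1d}$. So more than $\eta P$ periods are bad with probability at most $2^PN^{(1-c_1d)\eta P}\le\Gamma^{-P}$, because $d$ is large. On that event the squared error is at most $4/\mu^2$.

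Otherwise, the first $P_0$ records are correct and were created in some set $\mathcal S$ of $P_0$ periods. The output is then the projected output of the ideal run driven by the shared randomness and the noise variables of the periods in $\mathcal S$. For each fixed $\mathcal S$, this run has MSE $O(1)\Gamma^{-P_0}$. Summing over at most $2^P\le\Gamma^{\eta P}$ sets, the total MSE is $O(1)\Gamma^{-(1-3\eta)P}$.

Taking $P=\lfloor T/(Jm)\rfloor$ gives
\[
1-\Delta^*\le\lambda^{1-3\eta}\le1-(1-9\eta)\Delta .
\]
Rescaling $\eta$ completes the proof.\hfill$\blacksquare$

\end{document}
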